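# PrivDep: Tight Bounds for Private Dependency Graph Construction over Binary Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthesis of an attributed graph requires deciding which pairs of node attributes are dependent. The privacy guarantee of PrivAGS (Ye et al., 2025) rests on the claim that all pairs can be tested under Rényi differential privacy (RDP) with noise independent of the number $d$ of attributes. We refute this claim and determine what can be achieved instead. Consider $n$ nodes with binary attributes and $(\alpha,\varepsilon)$-RDP with $\alpha\ge2$. Let neighbors differ in $s\in\{1,d\}$ attributes of one node, put $M=n\sqrt{\varepsilon/(\alpha s)}$, and assume that $d$ and $M/\log d$ are large enough. We show that the optimal maximum error for all two-way tables is of order
$$\psi(M)=\sqrt{\log(1+d/M)/M},$$
and we attain it in polynomial time. For $s=d$ the constants are universal, provided $\alpha\varepsilon\le cd$. For $s=1$ they depend on $\alpha$ and $\varepsilon$. The same rate governs thresholding Kendall's tau at a fixed interior level. For thresholding mutual information with $s=d$, the optimal rate is $\psi(M)\log(e+M/d)$, which we attain in exponential time.

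**Additional Key Words and Phrases:** Rényi differential privacy, dependency graph, two-way marginals

## 1 Introduction

A synthetic attributed graph is useful only if it retains the correlations among node attributes. PrivAGS [25] therefore builds a *dependency graph* inside each community, joining two attributes when their mutual information (MI) exceeds a threshold. Its central privacy result [25, Theorem 2] concerns the Bounded Gaussian Threshold Mechanism (BGTM). It asserts that all $\binom d2$ comparisons together satisfy RDP, at a noise level that does not depend on $d$. The end-to-end guarantee [25, Theorem 1] relies on this assertion.

The assertion is false (Theorem 3), so it has to be replaced. We ask how accurately any RDP mechanism can build the dependency graph. We study the neighboring relation of [25], in which one attribute value changes ($s=1$), and the stronger relation in which all attributes of a node change ($s=d$).

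**Existing Solutions.** The valid approach is to release all two-way tables privately and then threshold. Table 1 lists the known bounds on the maximum error. Bounds proved for $(\varepsilon,\delta)$-privacy are translated by reading $\varepsilon^2/\log(1/\delta)$ for $\varepsilon/\alpha$.

*Table 1. Maximum error over all two-way tables, up to constants.*

| | $s=d$ | $s=1$, fixed $\alpha,\varepsilon$ |
|---|---|---|
| Earlier upper bounds, polynomial time | $M^{-1/2}\,\mathrm{polylog}$ [8]; $\sqrt d/M$ [6, 10] | $\sqrt{\log d/M}$ (randomized response); $\sqrt{d\log d}/M$ (Gaussian noise) |
| Earlier upper bound, exponential time | $\sqrt{\log d/M}$ [13, 14] | |
| Earlier lower bounds | $\min\{M^{-1/2},\sqrt d/M\}$ [3, 18] | $\min\{M^{-1/2},\sqrt d/M\}$, up to logarithms [15] |
| **This paper, upper and lower** | $\psi(M)$, polynomial time | $\psi(M)$, polynomial time |

Neither side was tight. For $M\le d^{0.99}$, we raise the lower bounds by a factor $\sqrt{\log d}$. At $M=d/\log d$, we lower the best listed upper bounds, including the inefficient one, by a factor $\sqrt{\log d/\log\log d}$. Three challenges arise.

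**Challenge I: How to avoid a union bound over the pairs?** We first learn an estimate that is good on most pairs. We then repeatedly soft-threshold the residual at one of its own order statistics. The result is sparse on every input, so it can be released with little noise.

**Challenge II: How to exploit the fact that only one attribute changes?** The remaining errors must be sparse in every row of the correlation matrix. Randomized response does not ensure this, because many errors in a row can be large together. We cancel these errors with queries that each read a single private column.

**Challenge III: How to prove lower bounds from one bit per pair?** A dependency graph contains no numerical answers. We embed random sign vectors in the data and show that the neighborhood of an attribute still reveals its private column.

Our contributions, under the assumptions of Theorems 1 and 2, are the following.

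- We prove that the privacy loss of BGTM is unbounded in $d$.
- We propose PrivDep, which releases all two-way tables and the Kendall dependency graph with optimal accuracy in polynomial time. For $s=1$, optimality is for a fixed privacy budget.
- We determine the optimal accuracy of the MI dependency graph for $s=d$, using an exponential-time refinement. For $s=1$ we determine it when $M\ge d^{1+\Omega(1)}$, and within a logarithmic factor otherwise.

## 2 Related Work

### 2.1 Private Threshold Tests

Several variants of the sparse vector technique claim unlimited threshold comparisons at constant cost. Chen and Machanavajjhala [4] and Lyu, Su and Li [17] showed that such variants are not private. The error in BGTM is of the same kind.

### 2.2 Marginal Publishing

**Upper bounds.** Our learning stage follows private multiplicative weights and iterative constructions [12, 13, 14], with Christiano's log-determinant learner [5]. Dwork, Nikolov and Talwar [8] introduced semidefinite relaxations for private marginals. Log-determinant regularization also appears in private cut release [9, 16].

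Correcting a few large errors to avoid a union bound is an idea of Steinke and Ullman [23]. Ghazi, Kumar and Manurangsi [10] iterated it using sparse vectors, and our trimming is a Gaussian counterpart of their scheme. Dagan and Kur [6] use bounded noise instead, which does not satisfy RDP.

For $s=1$, Ghazi, Kumar, Manurangsi and Steinke [11] bound the average error and ask for a maximum error bound. For pairs, we give the optimal one when the budget is fixed or $M\ge d$.

**Lower bounds.** Reconstruction attacks originate in [7] and were applied to marginals in [15]. Bun, Ullman and Vadhan [3] composed them with fingerprinting, and our hard instances follow that design. Lyu and Talwar [18] obtain the sharp logarithm for a specially constructed workload. Their bound for two-way marginals concerns mean squared error and has no such logarithm. We use the fingerprinting identity of [24] and the blocking argument of Montgomery-Smith [20]. Rates of the shape $\psi$ are familiar from discrepancy theory [22] and inner product sketching [1].

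## 3 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants, and $\lesssim$ and $\asymp$ hide constants.

### 3.1 Rényi Differential Privacy

A mechanism $\mathcal A$ is $(\alpha,\varepsilon)$-RDP [19] if $D_\alpha(\mathcal A(X)\|\mathcal A(X'))\le\varepsilon$ for all neighbors $X,X'$. For any nonnegative function $G$ of the output, Hölder's inequality then gives
$$\mathbb E_X G\le e^{\varepsilon}\,(\mathbb E_{X'}G^{\beta})^{1/\beta},\qquad \beta=\alpha/(\alpha-1).\tag{1}$$

A mechanism is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$. We use these standard facts [2].

- The parameters $\rho$ add under adaptive composition.
- Adding Gaussian noise of variance $\Delta_2^2/(2\rho)$ to a vector of $\ell_2$ sensitivity $\Delta_2$ is $\rho$-zCDP.
- Pure $\varepsilon_0$-privacy implies $\varepsilon_0^2/2$-zCDP. In particular, sampling with weights $e^{\lambda\cdot\text{score}}$, for scores of sensitivity $\Delta$, is $2\lambda^2\Delta^2$-zCDP.

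Throughout, $\rho=\varepsilon/\alpha$ and $\rho_j=\rho/((j+1)(j+2))$, so that $\sum_{j\ge0}\rho_j=\rho$. For $w\ge1$ and $m_*=\min\{M,d\}$,
$$\psi(M/w)\le w\,\psi(M),\qquad \psi(M)\asymp\sqrt{m_*\log(ed/m_*)}\,/M.\tag{2}$$
It therefore suffices to build $O(\rho)$-zCDP mechanisms and rescale $\rho$.

### 3.2 Neighboring Attributed Graphs

The attributes of a community with a public set of $n$ nodes form a table $X\in\{\pm1\}^{n\times d}$.

**Definition 1.** *DAE neighbors* [25] differ in one edge and one entry of $X$; here $s=1$. *Node attribute and edge (NAE) neighbors* differ in one edge and one row of $X$; here $s=d$. In both cases $M=n\sqrt{\rho/s}$.

Like BGTM, the mechanisms considered here read only $X$, so the edge plays no role.

### 3.3 Dependency Graphs

Let $P_{ij}=(p_{++},p_{--},p_{-+},p_{+-})$ be the empirical distribution of attributes $i,j$. We consider two scores $f$:

- Kendall's $|\tau|=2|p_{++}p_{--}-p_{+-}p_{-+}|$, with a threshold $\eta\in(0,1/2)$;
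- MI, with a threshold $\eta\in(0,\log2)$.

**Definition 2.** A graph on the attributes has *gap* $\gamma$ if it contains every pair with $f(P_{ij})\ge\eta+\gamma$ and no pair with $f(P_{ij})\le\eta-\gamma$. Let $\gamma_\tau$ and $\gamma_{\rm MI}$ be the infimal gaps that an $(\alpha,\varepsilon)$-RDP mechanism achieves on every input with probability at least $2/3$. Define $\gamma_{\rm tab}$ likewise for the maximum error over all cells of all $P_{ij}$.

Put $S=X^\top X/n$. If we append a constant attribute with index $0$, then $P_{ij}(a,b)=(1+aS_{0i}+bS_{0j}+abS_{ij})/4$. So it suffices to estimate $S$ in the entrywise maximum norm $\|\cdot\|_\infty$. After projecting each table onto the simplex, a small error $\gamma$ yields gap $O(\gamma)$ for $|\tau|$ and gap $O(\gamma\log(1/\gamma))$ for MI.

### 3.4 Order Statistics and Online Learners

For a vector $v$, let $v_{(l)}$ be its $l$-th largest absolute entry, or zero if $l$ exceeds its length. The map $v\mapsto(v_{(l)})_l$ is 1-Lipschitz in both $\ell_1$ and $\ell_\infty$. Write $\mathrm{soft}(x,t)=\mathrm{sign}(x)(|x|-t)_+$.

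Suppose $Z_1,\dots,Z_K$ are independent and $\Pr[|Z_i|>t\sigma]\le2e^{-t^2/2}$. A union bound over the at most $(eK/l)^l$ sets of size $l\le K$ gives
$$\Pr\Big[Z_{(l)}>\sigma\sqrt{2\log(2eK/l)+2u/l}\Big]\le e^{-u}.\tag{3}$$

Let $\mathcal P$ be compact and convex, and let $Q:\mathcal P\to[-D,D]^K$ be linear. Given a horizon $T$, a *$D$-learner* chooses $u_t\in\mathcal P$ and then sees a sign $\chi_t$ and an index $j_t$. On every sequence it guarantees
$$\sum_{t\le T}\chi_t\,(Qu-Qu_t)_{j_t}\le D\sqrt T\qquad\text{for all }u\in\mathcal P.$$

**Lemma 1.** *A $D$-learner exists in each of these cases.*

*(a) $\mathcal P$ is the set of positive semidefinite $d\times d$ matrices with unit diagonal, $Q$ is the identity, and $D=4\sqrt d$.*

*(b) $\mathcal P=[-1,1]^n$, $Qu=Y^\top u/n$ for a sign matrix $Y$, and $D=2$.*

*(c) $Q$ lists the probabilities of given subsets of $\{\pm1\}^d$, $\mathcal P$ is the set of distributions giving each subset mass at most $p\le1$, and $D=2\sqrt{pd}$.*

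*Proof.* Suppose $\Phi$ varies by at most $B$ on $\mathcal P$ and satisfies $\nabla^2\Phi[v,v]\ge\|Qv\|_\infty^2/w$. Then follow-the-regularized-leader has regret at most $2\sqrt{BwT}$ [21, Theorem 2.11]; the proof there applies unchanged to a seminorm.

For (a), following [5], take $\Phi(W)=-\log\det\Sigma$ with $\Sigma=I+W$. Hadamard's inequality gives $B\le d$. Also
$$\nabla^2\Phi[H,H]=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F^2\ge H_{ij}^2/(\Sigma_{ii}\Sigma_{jj})=H_{ij}^2/4.$$

For (b), take $\Phi(u)=\|u\|_2^2/(2n)$, with $B\le1$ and $w=1$.

For (c), take negative entropy, with $B\le d$. Cauchy–Schwarz gives $\sum_xv(x)^2/u(x)\ge(Qv)_j^2/p$. ∎

## 4 Overview of PrivDep

**Stage 1: Learning.** We compute a private estimate that is accurate on all but a controlled number of pairs.

**Stage 2: Trimming.** We halve the number of inaccurate pairs repeatedly. The added errors form a convergent series.

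**Stage 3: Thresholding.** We compare the estimated scores with $\eta$, at no privacy cost.

**Theorem 1 (NAE neighbors).** *Let $\alpha\ge2$, $\alpha\varepsilon\le cd$, $d\ge C$, and $M=n\sqrt{\varepsilon/(\alpha d)}\ge C\log d$. Then*
$$\gamma_{\rm tab}\asymp\gamma_\tau\asymp\psi(M),\qquad \gamma_{\rm MI}\asymp\psi(M)\log(e+M/d).$$
*The constants are universal for $\gamma_{\rm tab}$ and depend only on $\eta$ otherwise. The first two rates are attained in polynomial time, and the third in time exponential in $d$.*

**Theorem 2 (DAE neighbors).** *Let $\alpha\ge2$, $\varepsilon>0$, $d\ge C$, and $M=n\sqrt{\varepsilon/\alpha}\ge C\log d$. Then*
$$\gamma_{\rm tab}\asymp\gamma_\tau\asymp\psi(M),\qquad \psi(M)\log(e+M/d)\lesssim\gamma_{\rm MI}\lesssim\psi(M)\log\frac1{\psi(M)}.$$
*All upper bounds are attained in polynomial time. The constants depend only on $\alpha,\varepsilon,\eta$. If $M\ge d$ and $\alpha\varepsilon\le c$, they depend only on $\eta$.*

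Our mechanisms succeed with probability at least $1-1/d$. In both theorems, the polynomial-time MI gap $O(\psi\log(1/\psi))$ is optimal when $M\ge d^{1+a}$ for a fixed $a>0$. Section 5 proves the upper bounds and Section 6 the lower bounds.

**Privacy Budget Analysis.** Once the partition is released, the communities are disjoint public sets, so one budget $\varepsilon$ covers them all. The released tables can also supply the marginals for attribute generation. PrivDep thus replaces the two releases with budgets $\varepsilon_2,\varepsilon_3$ in [25]. The resulting pipeline is $(\alpha,\varepsilon_1+\varepsilon+\varepsilon_4)$-DAE RDP, provided community detection and graph reconstruction meet their stated budgets $\varepsilon_1,\varepsilon_4$. We do not re-examine those two stages.

**Time Complexity Analysis.** Each run of a learner solves $O(d^2)$ convex programs. These have polynomial size in Lemma 1(a, b) and size $2^{O(d)}$ in Lemma 1(c). Inverse-polynomial precision changes $D$ by at most a constant factor. It does not affect privacy, because the learner sees only released information. Trimming needs only sorting and Gaussian sampling.

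## 5 Dependency Graph Construction

### 5.1 The Privacy Loss of BGTM

For binary attributes, BGTM draws one threshold $\eta^*$ from a Gaussian centered at $\eta$ and conditioned on $[0,\log2]$. It perturbs each MI value independently in the same way, and reports the pairs whose noisy value is at least $\eta^*$. The noise scale does not depend on $d$.

**Theorem 3.** *Fix an even $n$, an order $\alpha>1$, a threshold, and a positive noise scale. There are DAE neighbors on which the Rényi divergence of BGTM tends to infinity with $d$.*

*Proof.* Let $X$ have $d$ identical balanced columns, and let $X'$ flip one entry of column 1. Every MI value of $X$ is $\log2$. In $X'$, the pairs containing attribute 1 share a smaller value, and the other pairs are unchanged.

Let $U$ be the output's edge density among pairs avoiding attribute 1, minus its edge density among pairs containing it. Given $\eta^*$, the edges are independent, so $U$ has conditional variance $O(1/d)$.

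Under $X$, the conditional mean of $U$ is zero. Under $X'$, it is almost surely positive and does not depend on $d$, because truncated Gaussians have strictly monotone likelihood ratios. Hence $\Pr[U>d^{-1/3}]$ tends to $0$ under $X$ and to $1$ under $X'$. By (1), the divergence tends to infinity. ∎

The faulty step is inequality (6) of [25]. A likelihood ratio bound that holds for each factor of a product is charged there only once.

### 5.2 Residual Trimming

**Lemma 2.** *Let each coordinate of $R(X)\in\mathbb R^K$ have sensitivity $\Delta$, and let $1\le k\le K$ be an integer. There is a $\rho$-zCDP estimate of $R$ whose maximum error is at most*
$$R_{(k+1)}+C\Delta\sqrt{k\log(eK/k)/\rho},$$
*except with probability $e^{-\sqrt k}$.*

*Proof.* Put $k_j=\lfloor k/2^j\rfloor$ and $R^0=R$. While $k_j\ge1$, set
$$F^j=\mathrm{soft}\big(R^j,R^j_{(k_j+1)}\big),\qquad Z^j\sim N(0,\sigma_j^2I),\qquad \sigma_j^2=4k_j\Delta^2/\rho_j.$$
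Release $F^j+Z^j$ and put $R^{j+1}=R^j-F^j-Z^j$. Output the sum of the releases.

Given the earlier releases, $R^j$ has coordinate sensitivity $\Delta$. On every input, $F^j$ has at most $k_j$ nonzero entries. Between neighbors it therefore changes in at most $2k_j$ entries, each by at most $2\Delta$. Its squared $\ell_2$ sensitivity is at most $8k_j\Delta^2$, so round $j$ is $\rho_j$-zCDP.

Since $\|R^j-F^j\|_\infty\le R^j_{(k_j+1)}$, we have
$$R^{j+1}_{(k_{j+1}+1)}\le R^j_{(k_j+1)}+Z^j_{(k_{j+1}+1)}.$$
In the last round $k_{j+1}=0$, and the left side is the final maximum error.

Apply (3) with $l=k_{j+1}+1\ge k/2^{j+1}$ and $u=\sqrt k+j+1$. Since $2^j\le k$, we have $u/l\le2^{j/2+1}+j+1$. Except with total probability $e^{-\sqrt k}$, the noise terms sum to at most
$$C\Delta\sqrt{k/\rho}\;\sum_{j\ge0}(j+2)2^{-j/2}\sqrt{\log(eK/k)+j+2^{j/2}}.$$
The series is $O(\sqrt{\log(eK/k)})$. ∎

### 5.3 Learning before Trimming

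**Lemma 3.** *Let each coordinate of $V(X)\in\mathbb R^K$ have sensitivity $\Delta$, and let $(\mathcal P,Q)$ have a $D$-learner. Put $\kappa=D\sqrt\rho/\Delta$. There is an $O(\rho)$-zCDP estimate of $V$ which, whenever $V(X)\in Q(\mathcal P)$, has maximum error*
$$O\Big(D\sqrt{\log(1+K/\kappa)/\kappa}\Big),$$
*except with probability $3\exp(-\sqrt{\min\{K,\kappa\}})$.*

*Proof.* If $\kappa\ge K$, use Lemma 2 with $k=K$. Otherwise put $L=\log(eK/\kappa)\asymp\log(1+K/\kappa)$. If $\kappa<L$, output zero, which has error at most $D$. In the remaining case set
$$k=\lceil\kappa\rceil,\qquad T=\lceil k/L\rceil\asymp\kappa/L,\qquad \lambda=\sqrt{\rho/T}/\Delta=\kappa/(D\sqrt T).$$

In round $t\le T$, let $R_t=V(X)-Qu_t$. Sample $(\chi_t,j_t)$ with weights $\exp(\lambda\chi R_{t,j})$ and give it to the learner. These rounds are $2\rho$-zCDP in total.

At least $k$ of the $2K$ options have score at least $(R_t)_{(k)}$. Therefore
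$$\xi_t=\big(\lambda\,[(R_t)_{(k)}-\chi_tR_{t,j_t}]-L\big)_+$$
satisfies $\Pr[\xi_t>u\mid\text{past}]\le e^{-u}$, and so $\mathbb E[e^{\xi_t/2}\mid\text{past}]\le2$. By Markov's inequality, $\sum_t\xi_t\le2T+2k$ except with probability $e^{-k}$. The learner's guarantee now gives
$$\frac1T\sum_t(R_t)_{(k)}\le\frac D{\sqrt T}+\frac{5L}\lambda\lesssim D\sqrt{L/\kappa}.$$

Select a round $t$ with weights $\exp(-\sqrt\rho\,(R_t)_{(k)}/\Delta)$, which is $2\rho$-zCDP. Except with probability $e^{-\sqrt k}$, its value $(R_t)_{(k)}$ exceeds the minimum by at most $(\log T+\sqrt k)D/\kappa\lesssim D/\sqrt\kappa$.

Finally, apply Lemma 2 to $R_t$ and add $Qu_t$. The additional error is $O(\Delta\sqrt{kL/\rho})=O(D\sqrt{L/\kappa})$. ∎

### 5.4 NAE Neighbors

*Proof of the upper bounds in Theorem 1.* Apply Lemmas 3 and 1(a) to $V=S$, with $K=d^2$, $\Delta=2/n$ and $\kappa=2dM$. The error is $O(\psi(M))$, except with probability $3e^{-\sqrt d}$. This bounds $\gamma_{\rm tab}$ and $\gamma_\tau$.

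For MI we must estimate small cells more accurately. Consider the $K=4d^2$ cells $P_{ij}(a,b)$, including $i=j$, each of sensitivity $1/n$. Every MI value is a signed sum of eight terms $H(x)=-x\log x$, where $x$ is such a cell. Set
$$p_0=1,\qquad p_j=4^{-j}(m_*/M)^2\ \ (j\ge1),\qquad \delta_j=C(j+2)^22^{-j/2}\psi(M).$$
Initially all cells are active. Phase $j=0,1,\dots$ has three steps.

1. Estimate the active cells by Lemmas 3 and 1(c), with $p=p_j$ and budget $\rho_j$. Inactive cells are replaced by zero queries, and estimates are clipped to $[0,1]$. Abort if the public set $\mathcal P$ is empty.
2. If $\delta_j>p_{j+1}/4$, keep all current estimates and stop.
3. Otherwise keep the estimates above $p_{j+1}/2$ and deactivate those cells.

The procedure is $O(\rho)$-zCDP. Suppose all cells active in phase $j$ have mass at most $p_j$. Lemma 3 applies with $\kappa_j\asymp dM\sqrt{p_j}/(j+2)$. By (2), its error is at most a constant times
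$$(j+2)\sqrt{p_j}\;\psi(M\sqrt{p_j})\lesssim(j+2)^{3/2}2^{-j/2}\psi(M),$$
and hence at most $\delta_j$. Cells that remain active then have mass at most $p_{j+1}$, so the supposition holds by induction.

Phase $j\ge1$ is reached only if $\delta_{j-1}\le p_j/4$, which by (2) implies $8^j\le m_*$. Thus there are $O(\log d)$ phases, and $M\sqrt{p_j}=2^{-j}m_*\ge4^j$. It follows that every $\kappa_j\gtrsim d$, and the total failure probability is at most $1/d$.

Consider a cell whose estimate is kept in phase $j$. In step 3, both the cell and its estimate are at least $p_{j+1}/4$, where $|H'|\le\log(4e/p_{j+1})$. In step 2, the error in $H$ is at most $\delta_j\log(1/\delta_j)\le\delta_j\log(4/p_{j+1})$. In either case the error in $H$ is
$$O\big(\delta_j(j+1)\log(e+M/d)\big)=O\big(\psi(M)\log(e+M/d)\big).\qquad∎$$

### 5.5 DAE Neighbors

We need a version of Lemma 2 that pays only for the sparsity of one row. For a matrix $R$ with rows $R_i$, let $\Gamma_l(R)=\max_i(R_i)_{(l+1)}$. Put $\Delta=2/n$.

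**Lemma 4.** *Let $R=S-\widehat S$, where $\widehat S$ is public and symmetric with unit diagonal. Let $k$ be an integer with $d^{2/3}\le k\le d$. Under DAE neighbors, there is a $\rho$-zCDP estimate of $R$ whose maximum error is at most*
$$\Gamma_k(R)+C\Delta\sqrt{k\log(ed/k)/\rho},$$
*except with probability $d^{-2}$.*

*Proof.* For an integer $l\ge\sqrt d$, define
$$t_i=\frac1l\sum_{a=l+1}^{2l}(R_i)_{(a)},\qquad F_{ij}=\mathrm{soft}\big(R_{ij},\max\{t_i,t_j\}\big).$$
Each row of $F$ has at most $2l$ nonzero entries, and $\|R-F\|_\infty\le\Gamma_l(R)$.

Changing one value of attribute $i$ affects only row and column $i$ of $R$, by at most $\Delta$ per entry. So $t_i$ moves by at most $\Delta$. Every other $t_j$ moves by at most $\Delta/l$, because sorting is 1-Lipschitz in $\ell_1$.

Consequently, at most $8l$ entries of $F$ in row and column $i$ change, each by at most $2\Delta$. At most $4dl$ other entries change, each by at most $\Delta/l$. The squared $\ell_2$ sensitivity is at most
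$$32l\Delta^2+4d\Delta^2/l\le36l\Delta^2.$$

Run the iteration of Lemma 2 with this map, using $l_j=\lceil k/2^j\rceil$ for $0\le j\le J=\lfloor\log_2(k/\sqrt d)\rfloor$. The noise $Z^j$ is symmetric with zero diagonal. Its entries above the diagonal are independent with variance $\sigma_j^2=18l_j\Delta^2/\rho_j$. This is $\rho$-zCDP. With $l_{J+1}=0$, we have
$$\Gamma_{l_{j+1}}(R^{j+1})\le\Gamma_{l_j}(R^j)+\Gamma_{l_{j+1}}(Z^j).$$

Apply (3) to every row of every $Z^j$ with $u=4\log d$. For $j<J$ we have $u\lesssim l_{j+1}$, so the noise term is $O(\sigma_j\sqrt{\log(ed/k)+j})$. These terms sum as in Lemma 2. The last term is
$$O(\sigma_J\sqrt{\log d})=O(\Delta d^{1/4}\log^{3/2}d/\sqrt\rho)=O(\Delta\sqrt{k/\rho}).\qquad∎$$

*Proof of the upper bounds in Theorem 2.* By Section 3.3, it suffices to estimate $S$. Lemma 4 with $\widehat S=I$ and $k=d$ gives error $O(\sqrt d/M)$ with a universal constant. This settles $M\ge d$. From now on constants may depend on $\rho$, so $\psi(M)\asymp\psi(n)$, and the case $n\ge d$ is settled too.

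For $n<d$, release $Y$ by keeping each entry of $X$ with probability $(1+\mu)/2$ and flipping it otherwise, independently. With $\mu=\tanh\sqrt{\rho/2}$, this is $\rho$-zCDP. If $n<d^{2/3}$, estimate the off-diagonal entries by $Y^\top Y/(\mu^2n)$. Hoeffding's inequality gives error $O(\sqrt{\log d/n})=O(\psi(n))$.

Suppose $d^{2/3}\le n<d$. Column $i$ of $B=Y^\top X/n$ depends only on the public $Y$ and on column $i$ of $X$. Estimate each column separately by Lemmas 3 and 1(b), with $K=d$ and $\kappa=M$. A DAE change affects only one run, so all runs together are $O(\rho)$-zCDP. We obtain $\|\widehat B-B\|_\infty\lesssim\psi(n)$, except with probability $3d\exp(-cd^{1/3})$.

Let $\widehat S$ have unit diagonal, and off the diagonal let
$$\widehat S=\frac{\widehat B+\widehat B^\top}{\mu}-\frac{Y^\top Y}{\mu^2n}.$$
Put $Z=Y-\mu X$. Expanding $Z^\top Z$ shows that, off the diagonal,
$$S-\widehat S=\frac{Z^\top Z}{\mu^2n}+\frac{(B-\widehat B)+(B-\widehat B)^\top}{\mu}.$$

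The entries of $Z$ are independent, centered, and bounded by 2. Given column $i$ of $Z$, the off-diagonal entries in row $i$ of $Z^\top Z/n$ are therefore independent and subgaussian with $\sigma=O(n^{-1/2})$.

Apply (3) to each row with $l=n+1$ and $u=3\log d$. This gives $\Gamma_n(S-\widehat S)\lesssim\psi(n)$, with additional failure probability $d^{-2}$. Lemma 4 with $k=n$ completes the proof. ∎

## 6 Lower Bounds

Since $\gamma_\tau\lesssim\gamma_{\rm tab}$, it suffices to treat dependency graphs. The bound for tables follows by taking $\eta=1/4$.

### 6.1 Hard Instances

Use $q=\lfloor d/2\rfloor$ *selector* attributes and $q$ *payload* attributes. Any remaining attribute is constant. Fix integers $g,h,m$ and a matrix $A\in\{\pm1\}^{q\times m}$ with rows $a_i$.

For $\ell\le m$ and $v\le h$, form a *seed* with selector values $A_{i\ell}$ and payload values $y_{\ell vj}$. Put $g$ copies of each seed and $g$ copies of its negation into $X$. This uses $n_0=2ghm$ rows, and the other rows are padding. Write
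$$\bar y_{\ell j}=\frac1h\sum_vy_{\ell vj},\qquad z_{ij}=\langle a_i,\bar y_j\rangle.$$
Let $\Lambda=1$ for Kendall's tau and $\Lambda=\log(n/n_0)$ for MI.

**Lemma 5.** *There are $\omega,t_0>0$, depending only on the score and $\eta$, with the following property. If $n_0\le\omega n$ and $t_0\le t\le m/3$, the padding can be chosen independently of $A$ and $y$ so that any graph with gap*
$$\gamma=\Lambda ght/(8n)$$
*contains $(i,j)$ when $z_{ij}\ge3t$ and omits it when $z_{ij}\le t$.*

*Proof.* In each padding row, all selectors share one sign and all payloads share one sign. We use only the types $(+,+)$, $(-,-)$ and $(-,+)$.

The seeds contribute $gh(m+z_{ij})/2$ rows to each agreeing cell of $P_{ij}$, and $gh(m-z_{ij})/2$ rows to each disagreeing cell. So the marginals are fixed, and $f(P_{ij})=\varphi(z_{ij})$ for a function $\varphi$ on $[-m,m]$.

The score of $P^u=(\frac{1-u}2,\frac{1-u}2,u,0)$ moves continuously from its maximum at $u=0$ to zero at $u=1$. Choose $0<u_0<u_1<1$ with $f(P^{u_0})>\eta>f(P^{u_1})$. Change the padding one row at a time from proportions $P^{u_0}$ to $P^{u_1}$, keeping the first two types balanced to within one row.

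For small $\omega$, the value $\varphi(2t)$ crosses $\eta$ along this path. The cell $p_{+-}$ stays fixed, while the other cells and the marginals stay bounded below. Each step therefore changes $\varphi(2t)$ by $O(1/n)$. Fix a padding with $|\varphi(2t)-\eta|\le C/n$.

For Kendall's tau, $\varphi'=gh/n$. For MI, since $p_{+-}\le n_0/n\le\omega$,
$$\varphi'=\frac{gh}{2n}\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}\ge\frac{gh}{4n}\log\frac n{n_0}.$$
Thus $\varphi$ is increasing, and moving a distance $t$ from $2t$ changes it by at least $2\gamma$. Choosing $t_0$ large makes $C/n\le\gamma$. ∎

**Lemma 6.** *Suppose $x$ has $m'$ entries of magnitude at least $1/2$, and let $1\le b\le m'$ be an integer. For a uniform sign vector $a$,*
$$\Pr\big[\langle a,x\rangle\ge\sqrt{m'b}/6\big]\ge22^{-b}.$$

*Proof.* Form $b$ disjoint blocks, each with at least $m'/(2b)$ of these entries. Each block sum is symmetric, has variance $\nu\ge m'/(8b)$, and has fourth moment at most $3\nu^2$. By Paley–Zygmund, it is at least $\sqrt\nu/2$ with probability at least $3/32$. The remaining sum is nonnegative with probability at least $1/2$. These events are independent, and $(3/32)^b/2\ge22^{-b}$. ∎

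In both arguments below, $b=\lfloor\log_{22}(q/4m)\rfloor$. Thus $22^{-b}q\ge4m$, and $b\asymp\log(ed/m)$ whenever $b\ge1$.

### 6.2 Fingerprinting

The following theorem gives the lower bounds of Theorem 1 and those in the last sentence of Theorem 2.

**Theorem 4.** *Let $s\in\{1,d\}$, $\alpha\ge2$, $\alpha\varepsilon\le cs$, $d\ge C$ and $M\ge C\log d$. Then $\gamma_\tau\gtrsim\psi(M)$ and $\gamma_{\rm MI}\gtrsim\psi(M)\log(e+M/d)$, with constants depending only on $\eta$.*

*Proof.* For a small universal constant $c_0$, take
$$g=\lfloor\alpha\rfloor,\quad h=\Big\lfloor c_0\sqrt{\tfrac{s}{\alpha\varepsilon}}\Big\rfloor,\quad m=\min\Big\{\Big\lfloor\frac q{88}\Big\rfloor,\Big\lfloor\frac{\omega n}{2gh}\Big\rfloor\Big\},\quad t=\frac{\sqrt{mb}}{36}.$$
The hypotheses give $h\ge1$, $1\le b\le m/4$ and $t\ge t_0$. Also $gh\asymp n/M$, $m\asymp m_*$, and $\log(n/n_0)\asymp\log(e+M/d)$. By (2), the gap $\gamma$ of Lemma 5 has the claimed order.

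Suppose a mechanism achieves this gap. Run it a constant number of times and take a majority vote on each pair. Its failure probability falls below any prescribed constant, and its budget becomes $\varepsilon'=O(\varepsilon)$.

Draw $A$ uniformly, and draw independent $\theta_{\ell j}$ uniformly from $[-1,1]$. Given these, draw independent signs $y_{\ell vj}$ with means $\theta_{\ell j}$.

*Decoding.* Fix $j$. Each $\bar y_{\ell j}$ is uniform on its $h+1$ possible values, so it has magnitude at least $1/2$ with probability at least $1/2$. Except with probability $e^{-\Omega(m)}$, at least $m/4$ entries of $\bar y_j$ are this large. Lemma 6 and a Chernoff bound then give at least $m$ selectors with $z_{ij}\ge3t$, again except with probability $e^{-\Omega(m)}$.

For any set $I$ of $m$ selectors, $\mathbb E\exp(\|\sum_{i\in I}a_i\|_2^2/(4m))\le2^{m/2}$. A union bound shows that, except with probability $e^{-m}$, every such $I$ satisfies
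$$\Big\|\sum_{i\in I}a_i\Big\|_2^2\le12m^2\log(eq/m)\le Cm^2b.$$

Let $I_j$ consist of the first $m$ selectors adjacent to $j$ in the output. Put $w_j=(mb)^{-1/2}\sum_{i\in I_j}a_i$, or $w_j=0$ if there are too few. When the mechanism succeeds and the events above hold,
$$\|w_j\|_2^2\le Cm,\qquad\langle w_j,\bar y_j\rangle\ge m/36.$$

Clip the entries of $w_j$ to $[-B,B]$. This changes $w_j$ by at most $\|w_j\|_2^2/(4B)\le m/72$ in $\ell_1$, for a large universal $B$. Dividing by $B$ gives $r_j\in[-1,1]^m$ with $\langle r_j,\bar y_j\rangle\ge m/(72B)$. This inner product is always at least $-m$, and the failure probability is as small as we wish. Hence
$$\mathbb E\langle r_j,\bar y_j\rangle\ge c_1m$$
for a universal $c_1>0$.

Given the seeds, $A$ and the output, $\theta_{\ell j}$ has mean $h\bar y_{\ell j}/(h+2)$, by the beta-binomial formula. Therefore
$$\mathbb E\sum_{\ell,v,j}r_{\ell j}(y_{\ell vj}-\theta_{\ell j})=\frac{2h}{h+2}\sum_j\mathbb E\langle r_j,\bar y_j\rangle\ge\frac23c_1mq.\tag{4}$$

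*Privacy.* For a bounded function $G$ of the output, put $\Psi_X(u)=u^{-1}\log\mathbb E_Xe^{uG}$, which is nondecreasing in $u$. For neighbors and $u\ge1$, inequality (1) gives $\Psi_X(u)\le\varepsilon'+\Psi_{X'}(\beta u)$. Since $\beta^{2\alpha}\le16$, tables joined by at most $2\alpha$ neighboring steps satisfy
$$\mathbb E_XG\le2\alpha\varepsilon'+\tfrac1{16}\log\mathbb E_{X'}e^{16G}.\tag{5}$$

Partition the payloads into at most $4q/s$ blocks of size at most $s$. For one seed $(\ell,v)$ and one block $J$, let
$$Z=\sum_{j\in J}r_{\ell j}(y_{\ell vj}-\theta_{\ell j}).$$
Obtain $X'$ by resampling these entries of the seed. This takes at most $2g\le2\alpha$ neighboring steps.

Given $A$ and $\theta$, the output on $X'$ is independent of the original entries. With $r$ computed from that output, Hoeffding's lemma gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2s/2}$.

Apply (5) to $G=uZ$ conditionally on $A,\theta,X,X'$, and average using Jensen's inequality. We get $u\,\mathbb EZ\le2\alpha\varepsilon'+8u^2s$ for every $u>0$. Thus $\mathbb EZ\le8\sqrt{\alpha\varepsilon's}$.

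Summing over seeds and blocks bounds the left side of (4) by $32mhq\sqrt{\alpha\varepsilon'/s}\le Cc_0mq$. For small $c_0$, this is a contradiction. ∎

### 6.3 Reconstruction

Theorem 4 requires a small budget when $s=1$. A reconstruction argument handles every fixed budget.

*Proof of the remaining lower bounds in Theorem 2.* Put $\zeta=e^{-8\varepsilon}/64$ and $g=h=1$. Take
$$m=\min\big\{\lfloor c_\varepsilon q\rfloor,\lfloor\omega n/2\rfloor\big\},\qquad t=\sqrt{\zeta mb}/36,$$
with $c_\varepsilon$ small enough that $b\ge288/\zeta$. The hypotheses give $b\le\zeta m$ and $t\ge t_0$. Since $M\asymp n$ and $m\asymp m_*$, the gap of Lemma 5 again has the claimed order. Suppose a mechanism achieves it.

Let $y,y'\in\{\pm1\}^m$ differ in at least $\zeta m$ positions, and let $a$ be a uniform sign vector. By Lemma 6, $\langle a,(y-y')/2\rangle\ge6t$ with probability at least $22^{-b}$. By Chebyshev's inequality, $|\langle a,(y+y')/2\rangle|\le3t$ with probability at least $1/2$. The two vectors have disjoint supports, so the events are independent. Together they imply
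$$\langle a,y\rangle\ge3t\quad\text{and}\quad\langle a,y'\rangle\le t.$$
The probability that none of $q$ independent rows has this property is at most $e^{-2m}$. As $4^me^{-2m}<1$, we can fix a matrix $A$ that has such a row for every such ordered pair.

Let the first payload column of the seeds be $y$, and fix the other columns. From the output, choose any sign vector $\hat y$ with $\langle a_i,\hat y\rangle>t$ for all selectors $i$ adjacent to this payload. If none exists, choose $\hat y$ arbitrarily. When the mechanism succeeds, $y$ itself qualifies, and the choice of $A$ forces $\mathrm{dist}(\hat y,y)<\zeta m$ in Hamming distance.

Draw $y$ and $\ell\le m$ uniformly, and consider the event
$$E=\{\mathrm{dist}(\hat y,y)\le\zeta m\ \text{ and }\ \hat y_\ell=y_\ell\}.$$
On input $y$, it has probability at least $\frac23(1-\zeta)\ge\frac12$.

Now run the mechanism on $y'$, obtained by flipping $y_\ell$. Then $\ell$ is independent of $(y',\hat y)$. The event $E$ requires $\ell$ to lie among at most $\zeta m+1$ positions where $\hat y$ and $y'$ differ. So it has probability at most $2\zeta$.

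The two tables differ in two entries. Applying (1) twice with $\beta\le2$, and then Jensen's inequality, gives
$$\tfrac12\le e^{2\varepsilon}(2\zeta)^{1/4}=32^{-1/4},$$
which is false. ∎

## 7 Conclusion

The dimension-free guarantee claimed for BGTM does not hold, and the optimal gap of a private dependency graph grows with the number of attributes. In the ranges of Theorems 1 and 2, the rate is $\psi(M)$ for two-way tables and Kendall's tau, and PrivDep attains it efficiently. For MI under NAE neighbors, the rate is $\psi(M)\log(e+M/d)$.

Three questions are not settled here:

- Under DAE neighbors with $M<d$, we do not determine the dependence on a vanishing budget.
- Under DAE neighbors with $M\le d^{1+o(1)}$, our MI bounds differ by up to a logarithmic factor.
- Under NAE neighbors in that same range, our optimal MI mechanism takes exponential time.

## References

[1] N. Alon and B. Klartag. 2017. Optimal compression of approximate inner products and dimension reduction. In *FOCS*.

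[2] M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

[3] M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

[4] Y. Chen and A. Machanavajjhala. 2015. On the privacy properties of variants on the sparse vector technique. arXiv:1508.07306.

[5] P. Christiano. 2014. Online local learning via semidefinite programming. In *STOC*.

[6] Y. Dagan and G. Kur. 2022. A bounded-noise mechanism for differential privacy. In *COLT*.

[7] I. Dinur and K. Nissim. 2003. Revealing information while preserving privacy. In *PODS*.

[8] C. Dwork, A. Nikolov, and K. Talwar. 2015. Efficient algorithms for privately releasing marginals via convex relaxations. *Discrete Comput. Geom.* 53.

[9] M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. 2020. Differentially private release of synthetic graphs. In *SODA*.

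[10] B. Ghazi, R. Kumar, and P. Manurangsi. 2021. On avoiding the union bound when answering multiple differentially private queries. In *COLT*.

[11] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. 2022. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.

[12] A. Gupta, A. Roth, and J. Ullman. 2012. Iterative constructions and private data release. In *TCC*.

[13] M. Hardt, K. Ligett, and F. McSherry. 2012. A simple and practical algorithm for differentially private data release. In *NIPS*.

[14] M. Hardt and G. Rothblum. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

[15] S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. 2010. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*.

[16] C. Liu and B. Meng. 2026. Tight bounds for differentially private cut release. arXiv:2611.19538.

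[17] M. Lyu, D. Su, and N. Li. 2017. Understanding the sparse vector technique for differential privacy. *PVLDB* 10, 6.

[18] X. Lyu and K. Talwar. 2024. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

[19] I. Mironov. 2017. Rényi differential privacy. In *CSF*.

[20] S. Montgomery-Smith. 1990. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

[21] S. Shalev-Shwartz. 2012. Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4, 2.

[22] J. Spencer. 1985. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.

[23] T. Steinke and J. Ullman. 2015. Between pure and approximate differential privacy. arXiv:1501.06095.

[24] T. Steinke and J. Ullman. 2017. Tight lower bounds for differentially private selection. In *FOCS*.

[25] S. Ye, L. Chen, Z. Zhang, Y. Gao, Y. Wang, and X. Xu. 2025. PrivAGS: Differentially private attributed graph synthesis. *Proc. ACM Manag. Data* 3, 6, Article 351.
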